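# On Convergence of Automatic Differentiation for Superlinear Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Autodiff systems are routinely run through iterative solvers, in the hope that the derivatives of the iterates approach those of the solution. Existing justifications depend on the form of the iteration, typically on a contraction property. Fast solvers, however, branch, restart, and divide by quantities that tend to zero. Does fast convergence of the values, by itself, force convergence of the computed derivatives? We show that it does. Consider any solver built from tests and semialgebraic primitives, with bounded cost per iteration. Wherever it converges superlinearly, its computed derivatives of every order converge at essentially the same rate, except on a parameter set of Hausdorff codimension at least one. Solvers using exp and log are covered when their convergence order exceeds one. We prove the same conclusion for the BFGS, DFP and Broyden methods on arbitrary smooth problems. Counterexamples show that no linear rate suffices, even for Newton's method, and that the codimension is optimal. The proofs build on the intensional derivatives of Lee, Yu, Rival and Yang.

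## 1 Introduction

Many functions in scientific computing and machine learning are evaluated by iteration. A solver receives a parameter $\theta$ and produces iterates $x_k(\theta)$ that tend to a solution $x^*(\theta)$. The easiest way to differentiate $x^*$ is to hand the solver to an autodiff system. For a terminating run, autodiff is correct almost everywhere [14, 17, 18]. But this means only that it differentiates $x_k$ correctly. It says nothing about $x^*$.

Closing this gap is the *derivative convergence* problem, studied since the early 1990s [1, 9, 11]. The known answers analyse the differentiated recurrence, and so need information about the Jacobian of the update. That information is unavailable for a solver whose update is discontinuous, or singular at the solution. Even for secant methods, the treatment of higher derivatives in [11] uses a modified recurrence instead of the one that autodiff produces. What we usually know about a solver is how fast its values converge. Is that enough?

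We answer this question. We first refute three plausible claims about it. We then prove that superlinear convergence is enough for every semialgebraic solver and every order of differentiation, outside an exceptional set of optimal dimension (Theorem 9 and Corollary 10). The result assumes no continuity of the update, no contraction, and no uniqueness or nondegeneracy of the solution. Finally, we prove convergence of all derivatives for the classical secant methods on arbitrary $C^\infty$ problems (Theorem 12 and Corollary 13).

Our starting point is the idea of Lee et al. [17] that autodiff differentiates a piecewise analytic *representation* of a function. Their theory implies that, almost everywhere, a computed quantity that vanishes has vanishing computed derivatives. We make this quantitative: a quantity that is small, relative to the complexity of its representation, has small computed derivatives. We then apply this to the increments $x_{k+1}-x_k$.

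Throughout, $\theta\in\mathbb R^n$, $\alpha$ is a multi-index, and $Q(\theta,r)=\theta+[-r,r]^n$. The constant $C$ may change from line to line. A subset of $\mathbb R^n$ is **thin** if its Hausdorff dimension is at most $n-1$. Thin sets have measure zero and are closed under countable unions. We use the Hausdorff–Cantelli lemma: if sets $X_1,X_2,\dots$ are covered by cubes, and the $a$-th powers of all the sides have a finite sum, then the points lying in infinitely many $X_i$ form a set of dimension at most $a$.

## 2 Challenges

We start with the property that we want to establish.

**Definition 1 (Derivative Convergence).** Let $x^*$ be smooth near $\theta$. A solver has **derivative convergence** at $\theta$ if, for every $\alpha$, the $\alpha$-th derivative that autodiff computes for $x_k$ at $\theta$ tends to $\partial^\alpha x^*(\theta)$.

We call the convergence of the values **superlinear** if $|x_k(\theta)-x^*(\theta)|^{1/k}\to0$. This is the weakest of the usual notions. Here is a first guess about when Definition 1 holds.

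> **Claim 1.** If the iterates converge linearly to an analytic $x^*$, their derivatives should converge almost everywhere.

The claim is true for smooth contractions, where the errors in the values and in the derivatives obey the same linearised recurrence. In general it fails, because the direction of the error can move chaotically while its length shrinks.

**Proposition 1.** *Apply Newton's method to the equations $u^4=0$, $u^2+(v-\theta)^2=0$, starting from $(1,0)$. For almost every $\theta\in\mathbb R$, the iterates converge to $(0,\theta)$ with error $O(k^2(3/4)^k)$, but*
$$|\partial_\theta v_k-1|\ge \frac{(9/8)^k}{1+\theta^2}.$$

*Proof.* We have $u_k=(3/4)^k$. The ratio $w_k=(v_k-\theta)/u_k$ satisfies $w_0=-\theta$ and $w_{k+1}=\varphi(w_k)$, where $\varphi(w)=(2w^2-1)/(3w)$. The run is defined for all but countably many $\theta$. A direct calculation gives
$$J(w):=\varphi'(w)\,\frac{1+w^2}{1+\varphi(w)^2}=\frac{3(2w^2+1)}{4w^2+1}\ge\frac32 .$$
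By the chain rule, $|\partial_\theta w_k|\ge(3/2)^k/(1+\theta^2)$. Multiplying by $u_k$ gives the lower bound.

Every real number has two preimages under $\varphi$, of the form $w$ and $-1/(2w)$, and $1/J(w)+1/J(-1/(2w))=1$. Hence $\varphi$ preserves the standard Cauchy distribution. If $\theta$ has this distribution, then $\Pr(|w_k|>k^2)\le k^{-2}$. The Borel–Cantelli lemma gives the error bound. ∎

By counting several Newton steps as one iteration, we can make the linear rate in this example as fast as we like. So the next claim asks for much more.

> **Claim 2.** If the iterates converge quadratically and all primitives are piecewise analytic, the derivatives should converge almost everywhere.

Piecewise analyticity is enough for terminating programs [17]. It is not enough here, because it does not limit oscillation. Let $\tau_k=2^{-2^k}$, which can be computed with one squaring per iteration.

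**Proposition 2.** *The iterates $x_k=\theta+\tau_k\sin(\theta/\tau_k)$ satisfy $|x_k-\theta|\le\tau_k$, but derivative convergence fails almost everywhere. The same holds for $x_k=\tau_k\lfloor\theta/\tau_k\rfloor$.*

*Proof.* In the first case, $x_k'-1=\cos(\theta/\tau_k)$. If this tends to zero on a bounded measurable set $S$, then so does $\int_S\cos^2(\theta/\tau_k)\,d\theta$. By the Riemann–Lebesgue lemma, this integral tends to half the measure of $S$. So $S$ has measure zero. In the second case, $x_k'=0$ almost everywhere. ∎

The last claim excludes such primitives, and concerns the shape of the failure set.

> **Claim 3.** If the iterates converge quadratically and use only arithmetic, derivative convergence should fail only on countably many hypersurfaces.

This is the shape of the failure set for terminating programs [17, 18]. It does not survive passage to the limit.

**Proposition 3.** *There is a solver, using a bounded number of arithmetic operations per iteration, with $|x_k-\theta_1|\le\tau_k$ on $\mathbb R^n$, for which derivative convergence fails on $S\times\mathbb R^{n-1}$ for a residual set $S\subseteq(-1,1)$.*

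*Proof.* Let $c_0=\theta_1$, $c_{k+1}=2c_k^2-1$, and $x_k=\theta_1+\tau_k^3c_k/(\tau_k^4+c_k^2)$. Then $|x_k-\theta_1|\le\tau_k/2$. On $(-1,1)$ we have $c_k=\cos(2^k\arccos\theta_1)$. Its zeros become dense as $k$ grows, and at each of them $|x_k'-1|=|c_k'|/\tau_k>1$. So $\bigcup_{k\ge K}\{|x_k'-1|>1\}$ is open and dense in $(-1,1)$ for every $K$. Let $S$ be the intersection of these sets. ∎

This failure set is not meagre, so countably many hypersurfaces cannot cover it. It also has dimension at least $n-1$. The three examples leave one statement to hope for: superlinear convergence, with primitives that do not oscillate, gives derivative convergence outside a thin set.

## 3 Tame Representation and Limit of Intensional Derivatives

We recall two notions from [17]. A **PAP representation** of $g:\mathbb R^n\to\mathbb R$ is a family $\{\langle A^i,g^i\rangle\}_i$ with the following properties. The pieces $A^i$ partition $\mathbb R^n$, and each is defined by finitely many analytic inequalities. Each $g^i$ is analytic on an open set containing $A^i$, and $g=g^i$ on $A^i$. The **intensional derivatives** of the representation are
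$$d^\alpha g(\theta)=\partial^\alpha g^i(\theta)\qquad(\theta\in A^i).$$
They are defined everywhere, even if $g$ is discontinuous, and they obey the chain rule. All representations below have finitely many pieces.

We need a measure of their complexity. A *box* is a product of $n$ closed intervals, each of which may be a point or unbounded.

**Definition 2 (Simple Partition).** A finite partition $\mathcal P$ of $\mathbb R^n$ into $\sigma$-compact sets is **$N$-simple** if, for every box $Q$, the sets $A\cap Q$ with $A\in\mathcal P$ have at most $N$ connected components in total. A point $\theta$ is **$r$-mixed** if $Q(\theta,r)$ is not contained in one member of $\mathcal P$.

**Definition 3 (Tame Representation).** Fix a representation of $g$ and an integer $m\ge1$. For $\eta,\lambda>0$, let $\mathcal P_g(\eta,\lambda)$ be the partition generated by the pieces $A^i$, the set $\{|g|\le\eta\}$, and the sets $\{|d^\alpha g|\le\lambda\}$ with $1\le|\alpha|\le m$. The representation is **$(m,N)$-tame** if all these partitions are $N$-simple.

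The next two lemmas say that mixed points are rare, and that at all other points a small value has small derivatives.

**Lemma 4.** *Let $\mathcal P$ be $N$-simple and $0<r\le1\le R$. The $r$-mixed points of $[-R,R]^n$ lie in a set of volume at most $2nNr(2R)^{n-1}$. They can be covered by at most $4nN(2R+2)^{n-1}r^{1-n}$ cubes of side $r$.*

*Proof.* Let $I_i$ be the segment $[-r,r]$ on the $i$-th axis. For $A\in\mathcal P$, put $A_0=A$ and $A_i=A_{i-1}+I_i$. These sets are $\sigma$-compact. If $\theta$ is $r$-mixed, then $Q(\theta,r)$ meets some member $A$ that does not contain $\theta$. So $\theta\in A_n\setminus A_0$, and hence $\theta\in A_i\setminus A_{i-1}$ for some $i$.

Let $\ell$ be a line parallel to the $i$-th axis, and let $Q$ be the box $\ell+I_1+\dots+I_{i-1}$. Then $\ell\cap A_{i-1}$ is the orthogonal projection of $A\cap Q$ onto $\ell$. As $A$ varies, these sets therefore consist of at most $N$ intervals in total. Passing to $\ell\cap A_i$ extends each interval by $r$ at both ends. So $\ell$ meets $\bigcup_A(A_i\setminus A_{i-1})$ in length at most $2rN$. Fubini's theorem and a sum over $i$ give the volume bound.

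Now take the grid of cubes of side $r$. A grid cube containing an $r$-mixed point of $[-R,R]^n$ consists of $2r$-mixed points and lies in $[-R-1,R+1]^n$. The volume bound, whose proof works for every radius, bounds the number of such cubes. ∎

**Lemma 5.** *Let $0<r\le1$ and $\lambda=(m/r)^m\eta$. Suppose that $|g(\theta)|\le\eta$ and that $\theta$ is not $r$-mixed for $\mathcal P_g(\eta,\lambda)$. Then $Q(\theta,r)$ lies in one piece $A^i$, and $|d^\alpha g|\le\lambda$ on $Q(\theta,r)$ for all $|\alpha|\le m$.*

*Proof.* The cube $Q=Q(\theta,r)$ lies in one member of the partition. So it lies in one $A^i$, and $|g^i|\le\eta$ on $Q$. Take the forward difference of $g^i$ of multi-order $\alpha$, with step $h=2r/m$, at the lowest corner of $Q$. Its nodes lie in $Q$, so its absolute value is at most $2^{|\alpha|}\eta$. It also equals $h^{|\alpha|}\partial^\alpha g^i(\xi)$ for some $\xi\in Q$. Thus $|d^\alpha g(\xi)|\le(m/r)^{|\alpha|}\eta\le\lambda$. Since $Q$ lies in one member of the partition, $|d^\alpha g|\le\lambda$ on all of $Q$. ∎

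We now consider functions $y_1,y_2,\dots$ with fixed representations, such that the pieces of $y_{t+1}$ refine those of $y_t$. The increment $\Delta_t=y_{t+1}-y_t$ inherits a representation on the pieces of $y_{t+1}$, with $d^\alpha\Delta_t=d^\alpha y_{t+1}-d^\alpha y_t$. Where $y=\lim_t y_t$ exists, put
$$e_t=\sup_{t'\ge t}|y_{t'}-y|.$$

**Theorem 6 (Limit of Intensional Derivatives).** *Let $\kappa\ge1$ be an integer. Suppose that for every $m$ there is $c_m>0$ such that each $\Delta_t$ is $(m,2^{c_mt^\kappa})$-tame. Let $E$ be the set of points where $y$ exists and $e_t^{1/t^\kappa}\to0$. Then there is a thin set $Z$ such that the following hold.*

*(a) For all $\theta\in E\setminus Z$ and all $\alpha$, the limit $y^{(\alpha)}(\theta)=\lim_t d^\alpha y_t(\theta)$ exists. For every $\varepsilon\in(0,1)$ and all large $t$,*
$$|d^\alpha y_t(\theta)-y^{(\alpha)}(\theta)|\le e_t(\theta)^{1-\varepsilon}.$$

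*(b) For every $m$, the set $E\setminus Z$ is a countable union of sets $G$, each having a $C^m$ function $g$ on an open neighbourhood such that $y^{(\alpha)}=\partial^\alpha g$ on $G$ for all $|\alpha|\le m$.*

Part (b) says that the limits are themselves intensional derivatives of $y$, for a representation with $C^m$ pieces. The theorem requires no uniformity of convergence, and $E$ need not be open.

*Proof.* Fix integers $m\ge1$, $j>2m$ and $M\ge1$. For integers $t\ge1$ and $l\ge Mt^\kappa$, put
$$r_l=2^{-l/j},\qquad\lambda_l=m^m2^{-l(1-m/j)}.$$
Let $B_{t,l}$ be the set of $r_l$-mixed points of $\mathcal P_{\Delta_t}(2^{-l},\lambda_l)$. Let $Z(m,j,M)$ be the set of points that lie in infinitely many $B_{t,l}$.

Cover each $B_{t,l}\cap[-R,R]^n$ as in Lemma 4. The $(n-1+\gamma)$-th powers of the sides of all these cubes have sum at most
$$C_R\sum_{t\ge1}2^{c_mt^\kappa}\sum_{l\ge Mt^\kappa}2^{-l\gamma/j}.$$
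This is finite when $\gamma>jc_m/M$. So $Z(m,j,M)$ has dimension at most $n-1+jc_m/M$, and
$$Z=\bigcup_{m,j}\ \bigcap_M Z(m,j,M)$$
is thin.

Let $G=G(m,j,M,t_0)$ consist of those $\theta\in E\setminus Z$ such that, for all $t\ge t_0$,
$$|\Delta_t(\theta)|\le2^{-Mt^\kappa}\qquad\text{and}\qquad\theta\notin B_{t,l}\ \text{ for all }l\ge Mt^\kappa .$$
For fixed $m$ and $j$, these sets cover $E\setminus Z$ as $M$ and $t_0$ vary. This follows from the definition of $Z$ and from $|\Delta_t|\le2e_t$.

Proof of (a). Choose $m\ge\max(1,|\alpha|)$ and $j>2m/\varepsilon$, and then a set $G$ containing $\theta$. For $t\ge t_0$, apply Lemma 5 with the largest $l$ such that $|\Delta_t(\theta)|\le2^{-l}$. If $\Delta_t(\theta)=0$, let $l\to\infty$ instead. In both cases,
$$|d^\alpha\Delta_t(\theta)|\le m^m\,(2|\Delta_t(\theta)|)^{1-m/j}.$$
Once $e_t\le1$, it follows that
$$\sum_{t'\ge t}|d^\alpha\Delta_{t'}(\theta)|\le4m^m\sum_{t'\ge t}e_{t'}^{1-\varepsilon/2}\le4m^m\,e_t^{1-\varepsilon}\sum_{t'\ge t}e_{t'}^{\varepsilon/2}.$$
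The last sum is finite and tends to zero. This proves (a).

Proof of (b). Fix $j>2m$ and one of the sets $G$. Write $l(t)=Mt^\kappa$. For $t\ge t_0$, let $V_t$ be the union of the interiors of the cubes $Q(\theta,r_{l(t)})$ with $\theta\in G$. By Lemma 5, $y_t$ and $\Delta_t$ are analytic on $V_t$, and their standard and intensional derivatives agree there. Moreover, the derivatives of $\Delta_t$ up to order $m$ are bounded by $\lambda_{l(t)}$ on $V_t$.

Take the indicator function of the $r_{l(t)}/2$-neighbourhood of $G$ in the maximum norm, and mollify it at scale $r_{l(t)}/4$. The result $\chi_t$ equals $1$ near $G$, has support in $V_t$, and satisfies $|\partial^\beta\chi_t|\le Cr_{l(t)}^{-|\beta|}$ for $|\beta|\le m$. So $\chi_t\Delta_t$ is smooth on $\mathbb R^n$, with $C^m$ norm at most $C2^{-l(t)(1-2m/j)}$. These norms are summable. Hence
$$g=y_{t_0}+\sum_{t\ge t_0}\chi_t\Delta_t$$
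is $C^m$ on $V_{t_0}$ and can be differentiated term by term. On $G$, this gives $\partial^\alpha g=y^{(\alpha)}$. ∎

To compare these limits with the derivatives of a given solution map, we use a standard fact.

**Lemma 7.** *Let $g$ and $h$ be $C^m$ on an open set. The points where $g=h$, but some derivatives of order at most $m$ differ, form a thin set.*

*Proof.* At such a point, take a nonzero derivative of $g-h$ of least order. Then for some $|\beta|<m$, the $C^1$ function $\partial^\beta(g-h)$ vanishes at the point and has nonzero gradient there. For each $\beta$, the points with this property form a $C^1$ hypersurface. ∎

## 4 Derivative Convergence of Solvers

A **library** is a finite set of primitives, each with a fixed finite PAP representation. It is **algebraic** if all pieces and component functions are semialgebraic. Examples of such primitives are the arithmetic operations, square root, max and ReLU, with partial functions extended by zero. An **elementary** library may also contain $\exp$, $\log$, $\arctan$, and $\tan$ on $(-\pi/2,\pi/2)$. It can thus express softmax, real powers, and sine on a bounded interval. We set $\kappa=1$ for algebraic libraries and $\kappa=2$ for elementary ones.

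A **solver** is an infinite rooted tree. Each node carries one of two instructions:
$$z:=f(o_1,\dots,o_a)\quad\text{(one child)},\qquad\qquad\texttt{if } o>0\quad\text{(two children)}.$$
Here $f$ is a primitive, and each operand is an input $\theta_i$, a real constant, or a variable assigned higher on the path. Each node also names one operand as its current answer. We write $y_t(\theta)$ for the current answer after $t$ instructions.

Unrolling a program with loops or recursion gives such a tree. A program that halts repeats its last answer, and vector outputs are treated one coordinate at a time.

The **trace** of length $t$ at $\theta$ records, for the first $t$ instructions, the outcomes of the tests and the pieces of the primitives that were used. Traces partition the inputs into finitely many sets, and longer traces refine shorter ones. On each set, $y_t$ is a composition of analytic component functions. As in [17, §4], this gives a PAP representation of $y_t$. Autodiff applies the chain rule along the trace, so it computes $d^\alpha y_t$.

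We bound the complexity of this representation using two published results. Fix a degree $D$.

- The zero set in $\mathbb R^q$ of a polynomial of degree at most $D$ has at most $D(2D-1)^{q-1}$ connected components [20].
- The zero set in $\mathbb R^q$ of a polynomial of degree at most $D$ in the functions $w_i$, $e^{w_i}$, $\arctan w_i$ ($i\le q$) has at most $2^{C_Dq^2}$ connected components. This is Khovanskii's bound [16], [8, §3], for the Pfaffian chain $e^{w_i}$, $(1+w_i^2)^{-1}$, $\arctan w_i$ of length $3q$.

**Proposition 8.** *For every $m$ there is $c_m$, depending only on $m$, $n$ and the library, such that $\Delta_t$ is $(m,2^{c_mt^\kappa})$-tame for every solver and every $t\ge1$.*

*Proof.* A member $A$ of $\mathcal P_{\Delta_t}(\eta,\lambda)$ is determined by a trace of length $t+1$ and a bounded number of threshold comparisons. So there are $2^{O(t)}$ members. Fix one of them, and a box $Q$.

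For each of the $O(t)$ operands $z$ on the trace, introduce variables $z_\alpha$, $|\alpha|\le m$, for its value and its intensional derivatives. Then $\theta\in A\cap Q$ if and only if these variables can be chosen to satisfy the following $O(t)$ conditions:

1. The variables of inputs and constants have their evident values.
2. At each assignment, the arguments lie in the recorded piece, and the variables of the result are given by the chain rule for the recorded component function.
3. Each test has its recorded outcome.
4. The threshold comparisons defining $A$ hold, and $\theta\in Q$.

Every semialgebraic set is a projection of the zero set of one polynomial. Indeed, $p>0$ is equivalent to $\exists u\,(pu^2=1)$, while products and sums of squares express disjunction and conjunction. So for an algebraic library, each condition is equivalent to the solvability of one polynomial equation. Apart from the values of constants, the conditions come from a finite list. Hence the degree and the number of auxiliary variables of each equation are bounded.

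For an elementary library, the same holds with polynomials in $w_i$, $e^{w_i}$ and $\arctan w_i$. The reason is that the graphs of the four extra functions are given by equations $a=e^b$ or $a=\arctan b$. Also, each of their derivatives is a rational function of the argument and the value.

Use separate auxiliary variables for the conditions, and add the squares of all the equations. This presents $A\cap Q$ as a projection of one zero set, of bounded degree, in $O(t)$ variables. In particular, $A$ is $\sigma$-compact. Projection does not increase the number of components, so the two quoted bounds finish the proof. ∎

Theorem 6 therefore applies to every solver. When a solution map is given, we can identify the limits.

**Theorem 9.** *Consider a solver over an algebraic or elementary library, and a $C^m$ function $h$ on an open set $V\subseteq\mathbb R^n$. The following holds for all $\theta\in V$ outside a thin set. If $|y_t(\theta)-h(\theta)|^{1/t^\kappa}\to0$, then for all $|\alpha|\le m$, all $\varepsilon\in(0,1)$, and all large $t$,*
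$$|d^\alpha y_t(\theta)-\partial^\alpha h(\theta)|\le e_t(\theta)^{1-\varepsilon}.$$

*Proof.* Remove the set $Z$ of Theorem 6. For each of the countably many functions $g$ in Theorem 6(b), also remove the thin set that Lemma 7 gives for $g$ and $h$ on their common domain. Let $\theta$ be a remaining point that satisfies the hypothesis. Then $\theta\in E\setminus Z$, so $\theta$ lies in one of the sets $G$. There $g(\theta)=y(\theta)=h(\theta)$, and hence $y^{(\alpha)}(\theta)=\partial^\alpha g(\theta)=\partial^\alpha h(\theta)$. Theorem 6(a) gives the bound. ∎

**Corollary 10.** *Let $x^*$ be $C^\infty$ on an open set $V$. Consider a solver that produces $x_k(\theta)$ within $O(k)$ instructions, where the constant may depend on $\theta$. Outside a thin set, it has derivative convergence at every $\theta\in V$ for which one of the following holds:*

*(a) the library is algebraic, and $x_k(\theta)\to x^*(\theta)$ superlinearly;*

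*(b) the library is elementary, and $|x_k(\theta)-x^*(\theta)|^{1/k^2}\to0$, as happens for every convergence order greater than one.*

*For each $\alpha$ and $\varepsilon\in(0,1)$, the error in the $\alpha$-th derivative is eventually at most $\sup_{k'\ge k}|x_{k'}(\theta)-x^*(\theta)|^{1-\varepsilon}$.*

*Proof.* Let the current answer be a coordinate of the latest iterate. After $t$ instructions, its index $k$ satisfies $t\le C(\theta)(k+1)$. So the hypothesis of Theorem 9 holds. Apply that theorem to every coordinate and every $m$, with $\varepsilon/2$ in place of $\varepsilon$. ∎

Part (a) is sharp in three respects. No linear rate can replace superlinear convergence (Proposition 1). Arbitrary PAP primitives cannot be allowed (Proposition 2). The dimension of the exceptional set cannot be lowered (Proposition 3).

**Remark 1 (Solvers in Practice).** These results turn a convergence theorem for values into one for derivatives, without any analysis of the differentiated code. For example, the Levenberg–Marquardt method converges quadratically under a local error bound, even when solutions are not isolated [7]. Its limit then depends on the whole run, and the implicit function theorem does not determine it. For equations written in an elementary library, Theorem 6 shows that the computed derivatives still converge, outside a thin set, to intensional derivatives of the selected solution. Corollary 10 likewise applies to the objective values of predictor–corrector methods on degenerate linear programs [22].

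The conventions that a system uses at non-differentiable points do not matter, provided that they give intensional derivatives. Any two intensional derivatives of the same order agree outside countably many zero sets of non-constant analytic functions [17, proof of Proposition 8]. Such sets are thin by Lemma 7.

## 5 Secant Methods on Smooth Problems

Corollary 10 leaves out an important case: a method known to converge superlinearly, applied to a problem that is not semialgebraic. BFGS for logistic regression is an example. In this section we treat secant methods on arbitrary smooth problems.

The difficulty is that a secant update depends on the *direction* of a vector that tends to zero. We first study this kind of singularity on its own. Let $\Phi:\mathbb R^p\to\mathbb R^d$ and $\Psi:\mathbb R^p\times\mathbb R\times\mathbb R^d\to\mathbb R^p$ be $C^\infty$ with compact support. Let $z_0:W\to\mathbb R^p$ be $C^\infty$ on an open set $W\subseteq\mathbb R^n$. Define
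$$a_k=\Phi(z_k),\qquad z_{k+1}=\Psi\big(z_k,\,|a_k|,\,a_k/|a_k|\big),\qquad P_k=\prod_{i<k}|a_i|. \tag{1}$$

**Proposition 11.** *The following holds for all $\theta\in W$ outside a thin set. If all $a_k(\theta)$ are nonzero and $P_k(\theta)^{1/k}\to0$, then for all $\alpha$, all $\varepsilon\in(0,1)$, and all large $k$,*
$$|\partial^\alpha(P_kz_k)(\theta)|\le P_k(\theta)^{1-\varepsilon}.$$

The proof builds a piecewise representation of $z_k$ whose pieces are cubes, and uses Lemma 4 to show that few points lie in very small pieces. It is given in Appendix A.

Now let $V\subseteq\mathbb R^n$ be open. Let $F:\mathbb R^d\times V\to\mathbb R^d$ and $x^*:V\to\mathbb R^d$ be $C^\infty$, with $F(x^*(\theta),\theta)=0$. A **secant method** starts from $C^\infty$ functions $x_0(\theta)$ and $H_0(\theta)$, and iterates
$$s_k=-H_kF(x_k,\theta),\quad x_{k+1}=x_k+s_k,\quad w_k=F(x_{k+1},\theta)-F(x_k,\theta),\quad H_{k+1}=U(H_k,s_k,w_k).$$
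The update $U$ is $C^\infty$ on an open set $\mathcal D$. Both $U$ and $\mathcal D$ are invariant under $(H,s,w)\mapsto(H,cs,cw)$ for $c>0$. The inverse forms of the BFGS, DFP and Broyden updates have this property, with $\mathcal D$ the set where their denominators are nonzero.

Write $\rho_k=|x_k-x^*|$. We call an infinite run **regular** if all $\rho_k$ are positive, $\rho_k^{1/k}\to0$, and the triples $(H_k,s_k/\rho_k,w_k/\rho_k)$ stay in a compact subset of $\mathcal D$. Each $x_k$ is smooth near a parameter with a regular run.

**Theorem 12.** *The following holds for all $\theta\in V$ outside a thin set. If the run at $\theta$ is regular, then for all $\alpha$, all $\varepsilon\in(0,1)$, and all large $k$,*
$$|\partial^\alpha x_k(\theta)-\partial^\alpha x^*(\theta)|\le\rho_k(\theta)^{1-\varepsilon}.$$

*Proof.* The function
$$\hat F(\theta,\rho,v)=\int_0^1\partial_xF(x^*(\theta)+\tau\rho v,\theta)\,v\,d\tau$$
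is $C^\infty$, including at $\rho=0$, and $F(x^*(\theta)+\rho v,\theta)=\rho\hat F(\theta,\rho,v)$. For $z=(\theta,\rho,u,H)$, define
$$\hat s(z)=-H\hat F(\theta,\rho,u),\qquad\Phi(z)=u+\hat s(z),\qquad\hat w(z)=\hat F(\theta,\rho,\Phi(z))-\hat F(\theta,\rho,u).$$
Let $\Omega$ be the open set of those $z$ with $(H,\hat s(z),\hat w(z))\in\mathcal D$. For $z\in\Omega$, put
$$\Psi(z,b,v)=\big(\theta,\ \rho b,\ v,\ U(H,\hat s(z),\hat w(z))\big).$$

Let $u_k=(x_k-x^*)/\rho_k$ and $z_k=(\theta,\rho_k,u_k,H_k)$. Then
$$s_k=\rho_k\hat s(z_k),\qquad w_k=\rho_k\hat w(z_k),\qquad x_{k+1}-x^*=\rho_k\Phi(z_k).$$
By the invariance of $U$, the sequence $z_k$ obeys (1). Moreover, $\rho_k=\rho_0P_k$ and $x_k-x^*=\rho_0P_ku_k$. The functions $\rho_0$ and $z_0$ are smooth on $W=\{\theta: x_0\ne x^*\}$.

It remains to arrange compact supports. Exhaust $\Omega$ by increasing open sets $\Omega_j$ with compact closure in $\Omega$. For each $j$, multiply $\Phi$ and $\Psi$ by compactly supported cutoffs that leave them unchanged for $z\in\Omega_j$, $|b|\le\sup_{\Omega_j}|\Phi|$ and $|v|\le1$. Apply Proposition 11 to each modified pair, and remove the resulting thin sets.

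For a regular run, the closure of $\{z_k\}$ is a compact subset of $\Omega$, so it lies in some $\Omega_j$. For each $k$, the original and the modified iterations then agree up to step $k$ on a neighbourhood of $\theta$. Since $u_k$ is a block of $z_k$, Proposition 11 with $\varepsilon/2$ and the Leibniz rule give the claimed bound for $\rho_0P_ku_k$. ∎

**Corollary 13.** *Consider Broyden's method, or the BFGS or DFP method with $\partial_xF(x^*(\theta),\theta)$ positive definite. Outside a thin set, the method has derivative convergence at every $\theta$ where $H_k$ is bounded and $\rho_{k+1}/\rho_k\to0$. Also outside a thin set, a run that reaches $x^*(\theta)$ exactly has all its derivatives correct at that iterate.*

*Proof.* In the first case, $|s_k|/\rho_k\to1$, and
$$w_k=\partial_xF(x^*,\theta)\,s_k+o(\rho_k),\qquad H_kw_k=s_k+H_kF(x_{k+1},\theta)=s_k+o(\rho_k).$$
The denominators of the updates are $w^\top s$ (BFGS and DFP), $w^\top Hw$ (DFP), and $s^\top Hw$ (Broyden). After division by $\rho_k^2$, they are bounded away from zero. So the run is regular, and Theorem 12 applies. For the second case, apply Lemma 7 to the coordinates of $x_k$ and $x^*$, for every $k$ and $m$. ∎

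The hypotheses on $H_k$ and $\rho_k$ are conclusions of the classical local convergence theory [5].

**Remark 2 (Line Searches).** Corollary 13 also covers a backtracking line search that eventually accepts the unit step, as it does for BFGS on smooth strongly convex objectives [6]. There are countably many finite histories of backtracking decisions. Once a history is fixed, the state at its end is a smooth function of $\theta$ on an open set, and autodiff differentiates this function. We take it as $(x_0,H_0)$, and take the union of the resulting thin sets.

## 6 Related Work and Discussion

Gilbert [9] and Beck [1] proved derivative convergence for smooth iterations under contraction assumptions. Griewank and Kressner [12] give rates for first and second derivatives in that setting. The closest work to ours is that of Griewank, Bischof, Corliss, Carle and Williamson [11]. They prove convergence of first derivatives for memoryless contractions and for secant updating methods. For multistep methods and for higher derivatives, they use a simplified recurrence. Theorem 12 concerns the fully differentiated method and derivatives of every order. We know of no earlier result of that kind, and of none that covers arbitrary branching solvers as Theorem 9 does.

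Among recent works, Bolte, Pauwels and Vaiter [3] treat locally Lipschitz updates whose conservative Jacobians are contractions. In [4] they study superlinear methods given by a single $C^1$ map whose Jacobian in the state vanishes at the solution. Mehmood and Ochs [19] allow time-varying smooth updates that eventually contract, and handle line searches by ignoring the dependence of the step size on the parameter. Pauwels and Vaiter [21] treat the Sinkhorn iteration. Under their structural assumptions, these works can cover linear rates, and often every parameter. Section 2 shows that neither is possible for general solvers.

PAP representations and intensional derivatives are due to Lee et al. [17]. Mazza and Pagani [18] and Huot et al. [14] prove almost-everywhere correctness for programs with recursion. Those results concern the function that a terminating program computes. Theorem 6 shows when intensional derivatives survive passage to a limit. Two features of [17] are essential for it: representations may be discontinuous, and their derivatives are again representations.

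Several of our tools have classical sources. The principle that fast approximation by functions of low complexity forces smoothness outside a small set goes back to Gonchar's inverse theorems for rational approximation [10]. Lemma 4 is an elementary version of the Vitushkin-type covering bounds in [24]. Counting components with one variable per instruction is Ben-Or's method [2], and Karpinski and Macintyre [15] use Khovanskii's bound in a similar way. The subdivision in Appendix A adapts Yomdin's use of Taylor polynomials [23]. Chaotic behaviour of Newton's method at singular roots was observed by Griewank and Osborne [13], and the map $\varphi$ in Proposition 1 is a generalised Boole transformation.

Our results have three limits. They assume exact arithmetic. They are asymptotic, and the index from which the bounds hold depends on $\theta$, $\alpha$ and $\varepsilon$. Finally, for general solvers over an elementary library, we do not know whether $1/k^2$ can be replaced by $1/k$ in Corollary 10(b). The square comes only from Khovanskii's bound.

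## A Proof of Proposition 11

### A.1 One step of the iteration

Fix an integer $\nu\ge1$ and $\gamma\in(0,1)$. Constants may depend on $\nu$, $\gamma$, $n$, $\Phi$ and $\Psi$. For a closed cube $Q$ of side $\sigma(Q)$ and a function $g$ that is smooth near $Q$, put
$$[g]_Q=\max_{1\le|\alpha|\le\nu}\sigma(Q)^{|\alpha|}\sup_Q|\partial^\alpha g|,\qquad\|g\|_Q=\max\Big(\sup_Q|g|,\ [g]_Q\Big).$$
These quantities are unchanged when the cube and the variable are rescaled together. We use three elementary facts.

- If $Q'\subseteq Q$ and $\sigma(Q')=\tau\sigma(Q)$, then $[g]_{Q'}\le\tau[g]_Q$.
- By the Leibniz rule, $\|gh\|_Q\le2^\nu\|g\|_Q\|h\|_Q$.
- If $[g]_Q\le1$, the chain rule gives $[f\circ g]_Q\le C_f[g]_Q$. Here $C_f$ depends on $f$ only through bounds for its derivatives of orders $1$ to $\nu$ on $g(Q)$.

The **weight** of a family of cubes is $\sum_Q\sigma(Q)^{n-1+\gamma}$. Fix $K\ge\max(1,\sup|\Phi|)$, and let $q_i=K2^{-i}$. A nonzero value $a$ of $\Phi$ has **level** $i\ge0$ if $q_i/2<|a|\le q_i$.

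**Lemma 14.** *Let $[z]_Q\le1$, $a=\Phi\circ z$, and $i\ge0$. The points of $Q$ where $a$ has level $i$ are covered by a countable family of subcubes of weight at most $C2^{i/\nu}\sigma(Q)^{n-1+\gamma}$. On each subcube $Q'$ of the family, $a$ does not vanish, and*
$$\big\|\,|a|\,\big\|_{Q'}\le Cq_i,\qquad\big[\Psi(z,|a|,a/|a|)\big]_{Q'}\le1 .$$

*Proof.* Rescale $Q$ to the unit cube, and write $q=q_i$. We have $[a]_Q\le C$. We subdivide three times.

First, cut $Q$ into $L^n$ equal cubes $Q_1$, where $L=\lceil2^{i/\nu}\rceil$. Their weight is $L^{1-\gamma}\le2\cdot2^{i/\nu}$. On each $Q_1$, let $T$ be the Taylor polynomial of $a$ of degree $\nu-1$ at the centre. Taylor's theorem gives
$$\|a-T\|_{Q_1}\le CL^{-\nu}\le C_1q .$$

Second, take the maximal dyadic subcubes $Q_2$ of $Q_1$ on which $|T|\le(C_1+2)q$. At points of level $i$ we have $|T|\le(C_1+1)q$, so by continuity the cubes $Q_2$ cover these points.

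To bound their weight, rescale $Q_1$ to the unit cube. Consider the partition of $\mathbb R^n$ into $\{|T|\le(C_1+2)q\}$ and its complement. It is defined by one polynomial inequality of degree at most $2\nu$. By Milnor's bound, used as in Proposition 8, it is $N$-simple with $N$ depending only on $n$ and $\nu$. A cube $Q_2$ of side $2^{-j}<1$ has a parent that meets both members, so all points of $Q_2$ are $2^{1-j}$-mixed. By the volume bound of Lemma 4, there are at most $C2^{j(n-1)}$ such cubes. Hence the weight of the cubes $Q_2$ is at most $C\sum_{j\ge0}2^{-j\gamma}\le C$ times that of $Q_1$.

All norms on the polynomials of degree less than $\nu$ are equivalent. So $\|T\|_{Q_2}\le Cq$, and therefore $\|a\|_{Q_2}\le C_2q$.

Third, cut each $Q_2$ into $L_0^n$ equal cubes, where $L_0$ is a large constant. Keep those cubes $Q'$ that contain a point of level $i$. This multiplies the weight by at most $L_0$. Put $b=a/q$. Then $[b]_{Q'}\le C_2/L_0$ and $[z]_{Q'}\le1/L_0$. Since $1/2<|b|\le1$ at some point of $Q'$, a large $L_0$ ensures that $1/4\le|b|\le2$ on $Q'$.

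In this range, the functions $|b|$ and $\Psi(z,q|b|,b/|b|)$ of $(z,b)$ have bounded derivatives up to order $\nu$, uniformly in $q\le K$. The chain rule gives $\||a|\|_{Q'}\le Cq$ and $[\Psi(z,|a|,a/|a|)]_{Q'}\le C/L_0$, with $C$ independent of $L_0$. Taking $L_0$ large finishes the proof. ∎

### A.2 The exceptional set

*Proof of Proposition 11.* Fix $m\ge1$ and $\delta,\gamma\in\{1/2,1/3,\dots\}$. Choose $\nu\ge\max(m,4/(\delta\gamma))$. Cover $W$ by countably many cubes $Q_0\subseteq W$ of side at most $1$ with $[z_0]_{Q_0}\le1$. Fix one of them.

Let $(i_0,\dots,i_{k-1})$ be a sequence of levels with $k\ge1$ and sum $l$. Applying Lemma 14 $k$ times gives a family of cubes of weight at most $C^k2^{l/\nu}$. It covers the points of $Q_0$ where $a_0,\dots,a_{k-1}$ have these levels. On each of its cubes $Q$, we have $[z_k]_Q\le1$ and $\||a_j|\|_Q\le Cq_{i_j}$ for all $j<k$. Since $\Psi$ is bounded, it follows that
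$$\|P_kz_k\|_Q\le C^k2^{-l}. \tag{2}$$

The sum of $2^{-(i_0+\dots+i_{k-1})/\nu}$ over all sequences of length $k$ is $(1-2^{-1/\nu})^{-k}$. So at most $C^k2^{l/\nu}$ of these sequences have sum $l$. The union $\mathcal Q_{k,l}$ of their families therefore has weight at most $C_3^k2^{2l/\nu}$, for a constant $C_3\ge2$.

Call $(k,l)$ *admissible* if $C_3^k\le2^{l/\nu}$. This implies $k\le l$. Call a cube of $\mathcal Q_{k,l}$ *small* if its side is less than $2^{-\delta l}$. For admissible $(k,l)$,
$$\sum_{Q\in\mathcal Q_{k,l}\text{ small}}\sigma(Q)^{n-1+2\gamma}\le2^{-\delta\gamma l}\,2^{3l/\nu}\le2^{-l/\nu}.$$
The total over all admissible pairs is at most $\sum_l l\,2^{-l/\nu}<\infty$. Hence the points that lie in a small cube for infinitely many admissible pairs form a set of dimension at most $n-1+2\gamma$. Let $Z(m,\delta,\gamma)$ be the union of these sets over all $Q_0$. Then
$$Z=\bigcup_{m,\delta}\ \bigcap_\gamma Z(m,\delta,\gamma)$$
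is thin.

Let $\theta\in W\setminus Z$ satisfy the hypotheses of the proposition, and let $\alpha$ and $\varepsilon$ be given. Choose $m\ge\max(1,|\alpha|)$ and $\delta<\varepsilon/m$. Then choose $\gamma$ with $\theta\notin Z(m,\delta,\gamma)$, and a cube $Q_0$ containing $\theta$. Let $l_k$ be the sum of the levels of $a_0(\theta),\dots,a_{k-1}(\theta)$. Then
$$(K/2)^k\,2^{-l_k}\le P_k(\theta)\le K^k\,2^{-l_k}.$$
Since $P_k(\theta)^{1/k}\to0$, we get $l_k/k\to\infty$ and $2^{-l_k}=P_k(\theta)^{1+o(1)}$.

So for all large $k$, the pair $(k,l_k)$ is admissible, and $\theta$ lies in a cube of $\mathcal Q_{k,l_k}$ that is not small. By (2),
$$|\partial^\alpha(P_kz_k)(\theta)|\le C^k\,2^{-l_k(1-m\delta)}=P_k(\theta)^{1-m\delta+o(1)}.$$
As $m\delta<\varepsilon$, this is at most $P_k(\theta)^{1-\varepsilon}$ for all large $k$. ∎
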